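\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\bC}{{\bf C}}\newcommand{\bI}{{\bf I}}\newcommand{\bP}{{\bf P}}
\newcommand{\bS}{{\bf S}}\newcommand{\bD}{{\bf D}}\newcommand{\bZ}{{\bf Z}}
\newcommand{\bV}{{\bf V}}\newcommand{\bJ}{{\bf J}}\newcommand{\bF}{{\bf F}}
\newcommand{\bR}{{\bf R}}\newcommand{\bx}{{\bf x}}\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}\newcommand{\bh}{{\bf h}}\newcommand{\be}{{\bf e}}
\newcommand{\bg}{{\bf g}}\newcommand{\bu}{{\bf u}}\newcommand{\bq}{{\bf q}}
\newcommand{\bb}{{\bf b}}\newcommand{\one}{{\bf 1}_N}
\newcommand{\bbeta}{{\boldsymbol\beta}}\newcommand{\bxi}{{\boldsymbol\xi}}
\newcommand{\bphi}{{\boldsymbol\phi}}\newcommand{\bPi}{{\boldsymbol\Pi}}
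\newcommand{\cL}{\mathcal{L}}\newcommand{\cM}{\mathcal{M}}\newcommand{\cF}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{The Minimax Cost of Slow Covariance Drift\\ in Large Minimum Variance Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider minimum variance portfolios of $N$ assets whose returns are conditionally elliptical, with zero mean, arbitrary radii, and a scatter matrix that changes daily. The change may react to past and present returns in any way, and only its size is restricted. Its predictable part has relative norm at most $v/N$. Its unpredictable part has matrix variance at most $s^2/N$ and norm at most $\sqrt s$. We prove that the minimax expected fraction of avoidable variance, over all portfolio rules, is $(1+o(1))r^2$, where $r^3=2sr+2v$. This holds as $N\to\infty$, for a sufficiently long history of polynomial length, in the slow-drift regime $N^{-1/2}\log N\ll r\ll1$, $s\ll\log^{-4}N$. An exponentially weighted one-step Tyler estimator attains the bound, and its memory can be chosen from the data at no first-order cost. Equal weights on a rolling window of comparable length lose at least $7\%$ more. The reaction of the covariance to the returns has an exact price. It multiplies the minimax loss by $3^{1/3}$ when $s=0$ and by $2$ when $v=0$.
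\end{abstract}

\section{Introduction}
The global minimum variance portfolio (GMVP) \cite{markowitz} requires a covariance matrix, which must be estimated from returns that are scarce, heavy-tailed and nonstationary. Yang, Couillet and McKay \cite{ycm} dealt with the first two difficulties. For i.i.d.\ elliptical returns, they found the limiting out-of-sample risk of portfolios built on a shrinkage version of Tyler's estimator \cite{tyler,cm}, and they tuned the shrinkage from the data. The third difficulty surfaced in their backtest on Hong Kong stocks, where the risk was smallest for a window of $300$ days and grew for longer windows. They suggested nonstationarity as the cause and left its analysis open. This raises a basic question. When the covariance matrix moves, how close can any rule come to the current GMVP, and how should the past be weighted?

Several lines of work bear on this question. A first line specifies the dynamics completely. Exponential weighting is the exact Bayes filter for the matrix-beta process \cite{uhlig,windle}, and the classical theory of adaptive algorithms gives the optimal small gain for a parameter that follows a random walk \cite{bmp,guo}. A second line studies the spectrum of exponentially weighted covariance matrices and corrects their eigenvalues \cite{pafka,tan}. A third line treats the drift as an unknown deterministic function. For Lipschitz functions the triangular kernel is then minimax among linear estimators \cite{sacks,donoho}. A fourth line allows general drift and bounds the excess risk or the dynamic regret up to constant or logarithmic factors \cite{jacobsen,li,brock}. Online selection of the gain of a filter is studied in \cite{lillo}.

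Bounds up to constants cannot distinguish one shape of window from another. The exact results above, in turn, need a specified model or a drift that ignores the returns. Yet covariances do respond to returns, as every GARCH model assumes. The drift can then be correlated with the investor's estimation error, and the usual decomposition into squared bias and variance fails. We are not aware of an earlier sharp minimax result for portfolios in this setting.

This paper gives one for zero-mean elliptical returns and slow drift (Assumption~\ref{as}). We bound the predictable part of the daily change by a speed $v$ and its unpredictable part by a speed $s$. The dependence on the returns, the radii and the condition number are arbitrary. We first find a deterministic equivalent of the worst-case loss of a weighted Tyler portfolio, for a general choice of weights. Our main theorem then shows that the minimax loss over \emph{all} rules is asymptotically $r^2$, where
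\begin{equation}\label{cubic}
r^3=2sr+2v,\qquad r>0,
\end{equation}
and that exponential weights with daily rate $(r^2-s)/N$ attain it. Finally, one algorithm that knows neither $v$ nor $s$ attains this value. The same algorithm attains the smaller minimax values for deterministic drift and for martingale drift independent of the returns.

Some ideas come from other fields. The least favorable market moves its GMVP away from the observer's current estimate. This is the mechanism of the Schalkwijk--Kailath feedback code \cite{sk}, in its interpretation as an unstable linear system \cite{elia,kim}. Worst-case disturbances that depend causally on white noise also appear in mixed $H_2/H_\infty$ analysis \cite{zhou}. That Tyler's weights remove the radii in high dimension is the principle behind \cite{cm,ycm}. We need a version of it for dependent data with arbitrary scatter.

The results have limits. The optimal memory, of order $N/r^2$ days, must be much longer than $N$, although any diverging ratio is allowed when $s=0$. We do not find the exact value when this ratio stays bounded. The mean is taken to be known, and we report no numerical experiments.

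\textit{Notations:} Bold capitals are matrices and bold lower case letters are vectors. $\one$ is the vector of ones. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^k}=(E\|X\|^k)^{1/k}$. The positive semidefinite order is $\preceq$. The letter $K$ denotes constants that may change from line to line. Limits are taken as $N\to\infty$, and all error terms are uniform over the models considered.

\section{Data model and problem formulation}
We observe the returns
\begin{equation}\label{model}
\bx_t=\sqrt{\tau_t}\,\bz_t,\qquad \bz_t=\bC_t^{1/2}\by_t,\qquad t=1,\dots,T.
\end{equation}
Let $(\cF_t)$ be a filtration and write $E_t=E[\,\cdot\,|\cF_t]$. The scatter matrix $\bC_t$ is positive definite and $\cF_t$-measurable. The vector $\by_t$ is uniform on the sphere of radius $\sqrt N$, independent of $\cF_t$, and $\cF_{t+1}$-measurable. The radii $\tau_t$ are arbitrary positive random variables. They need no moments and may depend on everything else.

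Decompose the daily relative change into a trend and a shock:
\[
\bC_t^{-1/2}\bC_{t+1}\bC_t^{-1/2}=\bI+\bD_t+\bZ_t,\qquad \bD_t\ \text{is $\cF_t$-measurable},\quad E_t\bZ_t={\bf 0}.
\]
For $v,s\ge0$, not both zero, let $\cM(v,s)$ be the set of all models in which, almost surely and for all $t$,
\begin{equation}\label{class}
\|\bD_t\|\le \frac vN,\qquad \|E_t\bZ_t^2\|\le\frac{s^2}N,\qquad \|\bZ_t\|\le\sqrt s .
\end{equation}
This set contains smooth deterministic paths and matrix random walks. For $s\le1$ it also contains the GARCH-type recursions $\bC_{t+1}=(1-\alpha)\bC_t+\alpha\bz_t\bz_t^\top$ with $|\alpha|\le s/N$.

A rule is a measurable, possibly randomized, function $\hat\bh$ of $\bx_1,\dots,\bx_T$ with $\hat\bh^\top\one=1$. Its loss is the fraction of its next-day variance that the true GMVP would have avoided:
\begin{equation}\label{loss}
\cL(\bh)=1-\frac{1}{(\bh^\top\bC_{T+1}\bh)(\one^\top\bC_{T+1}^{-1}\one)}\in[0,1).
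\end{equation}
Equivalently, $\sqrt{\cL(\bh)}$ is the sine of the angle between $\bC_{T+1}^{1/2}\bh$ and $\bC_{T+1}^{-1/2}\one$. For comparison, the sample GMVP computed from $n>N$ i.i.d.\ Gaussian returns has a loss of about $N/n$. We seek the minimax value of $E\cL$.

Throughout, $r$ is the positive root of (\ref{cubic}), and $\eta=r^2-s$. Thus
\begin{equation}\label{ident}
s\le r^2/2,\qquad v\le r^3/2,\qquad r^2/2\le\eta\le r^2,\qquad \eta^2-s^2=2vr .
\end{equation}

\begin{assumption}\label{as}
The quantities $v$, $s$ and $T$ depend on $N$, and as $N\to\infty$:
\begin{enumerate}
\item[a.] $r\to0$ and $r\sqrt N/\log N\to\infty$;
\item[b.] $s\log^4N\to0$;
\item[c.] $T\ge Nr^{-2}\log(1/r)$ and $\log T=O(\log N)$.
\end{enumerate}
\end{assumption}

\section{Covariance estimator and portfolio design under drift}
\subsection{A weighted one-step Tyler estimator}
Number the $n$ most recent days $1,\dots,n$. Give them deterministic weights $w_t\ge0$ that sum to one, and put $W_t=w_1+\dots+w_t$ and $W_0=0$. The preceding $m=K_0N$ days form a pilot block, where $K_0\ge16$ is a sufficiently large absolute integer constant. Let $\hat\bV$ be Tyler's estimator on that block:
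\begin{equation}\label{pilot}
\hat\bV=\frac Nm\sum_{t=1-m}^{0}\frac{\bx_t\bx_t^\top}{\bx_t^\top\hat\bV^{-1}\bx_t}.
\end{equation}
The data are almost surely in general position, so $\hat\bV$ exists and is unique up to scale \cite{tyler,kent}. Define
\begin{equation}\label{est}
\hat\bC_w=N\sum_{t=1}^nw_t\frac{\bx_t\bx_t^\top}{\bx_t^\top\hat\bV^{-1}\bx_t},\qquad
\hat\bh_w=\frac{\hat\bC_w^{-1}\one}{\one^\top\hat\bC_w^{-1}\one}.
\end{equation}
This portfolio does not depend on the radii. We call a sequence of weights \emph{admissible} if
\[
\max_tw_t=O(r^2/N),\qquad n=O\big(Nr^{-2}\sqrt{\log(1/r)}\big).
\]
\emph{Exponential weights of rate} $a\in(0,1/2]$ are $w_t\propto(1+a/N)^t$, with $n=\lceil(N/a)\sqrt{\log(1/a)}\rceil$. \emph{Triangular weights} are $w_t\propto t$.

\subsection{Deterministic equivalent of the worst-case loss}
Set $\rho_0=0$ and
\begin{equation}\label{rec}
\rho_t^2=\Big(\rho_{t-1}+\frac vNW_{t-1}\Big)^2+\frac1N\big(Nw_t+sW_{t-1}\big)^2,\qquad \rho_t\ge0 .
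\end{equation}

\begin{theorem}\label{th1}
Under Assumption~\ref{as}, for every admissible sequence of weights,
\[
\sup_{\cM(v,s)}E\cL(\hat\bh_w)=(1+o(1))\rho_n^2 .
\]
\end{theorem}
\emph{Proof:} See Appendix~\ref{ap:th1}.

The two squares in (\ref{rec}) show how a reactive market does harm. The trend adds to the length of the error accumulated so far. The shock adds to the length of the day's sampling noise. The next lemma optimizes the recursion.

\begin{lemma}\label{lem:rec}
Under Assumption~\ref{as}, admissible weights satisfy
\begin{equation}\label{gap}
\rho_n^2\ge r^2+\frac1N\sum_{t=1}^n(Nw_t-\eta W_{t-1})^2-o(r^2).
\end{equation}
Exponential weights of rate $\eta$ are admissible and give $\rho_n^2=(1+o(1))r^2$.
\end{lemma}
\emph{Proof:} See Appendix~\ref{ap:rec}.

\subsection{The minimax loss}
Our main result states that no other use of the data does better. The competing rules may use shrinkage, factor models, fitted volatility models or the entire history.

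\begin{theorem}\label{th2}
Under Assumption~\ref{as},
\[
\inf_{\hat\bh}\ \sup_{\cM(v,s)}E\cL(\hat\bh)=(1+o(1))\,r^2,\qquad r^3=2sr+2v,
\]
where the infimum is over all rules. The portfolio (\ref{est}) with exponential weights of rate $\eta=r^2-s$ attains this value.
\end{theorem}
\emph{Proof:} See Appendix~\ref{ap:th2}.

In the worst case, a history of any polynomial length is therefore worth only $N/r^2$ stationary observations.

\begin{remark}
When $s=0$, Assumption~\ref{as} lets $r$ tend to zero arbitrarily slowly. A diagonal argument then gives a statement about memories proportional to $N$. With $T=N^2$,
\[
\lim_{v\to0}\ \limsup_{N\to\infty}\Big|(2v)^{-2/3}\inf_{\hat\bh}\sup_{\cM(v,0)}E\cL(\hat\bh)-1\Big|=0 .
\]
\end{remark}

\subsection{Calibration from the data}
The optimal rate depends on the unknown speeds. In high dimension, however, far fewer days are needed to compare a few portfolios than to estimate one. The comparison can therefore be completed before the market has moved appreciably. This leads to Algorithm~\ref{alg}.

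\begin{algorithm}[htb]
\caption{GMVP under unknown drift}\label{alg}
\begin{enumerate}
\item Set the last $N$ days aside. For integers $0\le k\le\log^{3/2}N$, let $a_k=\frac12\exp(-k/\sqrt{\log N})$.
\item From the earlier days, compute (\ref{est}) with exponential weights of rate $a_k$ and with triangular weights of length $\lceil N/a_k\rceil$. Omit candidates that do not fit in the history.
\item Compute (\ref{pilot}) on the $m$ days ending at $T-N$. Return the candidate $\hat\bh^o$ that minimizes
\[
\hat\sigma^2(\bh)=\sum_{t=T-N+1}^T\frac{(\bh^\top\bx_t)^2}{\bx_t^\top\hat\bV^{-1}\bx_t}.
\]
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th3}
For every sequence $(v,s,T)$ satisfying Assumption~\ref{as}, the output of Algorithm~\ref{alg} obeys
\[
\sup_{\cM(v,s)}E\cL(\hat\bh^o)=(1+o(1))r^2 .
\]
\end{theorem}
\emph{Proof:} See Appendix~\ref{ap:th3}.

\section{Comparisons}
\subsection{Rolling windows}
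\begin{cor}\label{cor}
Let Assumption~\ref{as} hold. Take $w_t=1/n$ with $n=LN$, where $Lr^2$ is bounded away from $0$ and $\infty$. Then
\[
\sup_{\cM(v,s)}E\cL(\hat\bh_w)\ge(1-o(1))\Big(s+\frac1L+\frac{\eta^2L}3\Big)\ge\Big(\frac12+\frac1{\sqrt3}-o(1)\Big)r^2 .
\]
\end{cor}
\emph{Proof:} The sum in (\ref{gap}), divided by $N$, equals $1/L-\eta+\eta^2L/3+o(r^2)$. Apply Theorem~\ref{th1}, minimize over $L$, and use $\eta\ge r^2/2$. \hfill$\blacksquare$

The last constant exceeds $1.077$. The first bound falls and then rises with the window length, which is the pattern observed in \cite{ycm}.

\subsection{Drift that does not react to the returns}
Let $\cM_{\rm det}(v)\subset\cM(v,0)$ consist of the models with a deterministic path $(\bC_t)$. Let $\cM_{\rm ind}(s)\subset\cM(0,s)$ consist of those in which the path $(\bC_t)$ is independent of the sequence $(\by_t)$.

\begin{prop}\label{prop}
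Let Assumption~\ref{as} hold, with $s=0$ in the first case and $v=0$ in the second.
\begin{enumerate}
\item[a.] The minimax loss over $\cM_{\rm det}(v)$ is $(1+o(1))(4v^2/3)^{1/3}$. Triangular weights of length $\lceil N(6/v^2)^{1/3}\rceil$ attain it.
\item[b.] The minimax loss over $\cM_{\rm ind}(s)$ is $(1+o(1))s$. Exponential weights of rate $s$ attain it.
\end{enumerate}
Algorithm~\ref{alg} attains both values.
\end{prop}
\emph{Proof:} See Appendix~\ref{ap:prop}.

These are the constants suggested by linear minimax theory \cite{sacks,donoho} and by Kalman filtering \cite{bmp,guo}. Theorem~\ref{th2} gives $(4v^2)^{1/3}$ and $2s$ at the same speeds. Reactivity thus costs the factors $3^{1/3}$ and $2$. In the first case it also changes the optimal window from triangular to exponential.

\section{Conclusions}
For large portfolios with zero-mean elliptical returns and slow drift, the minimax loss is determined by the cubic (\ref{cubic}), with no assumption on how the drift depends on the returns. Exponential forgetting combined with Tyler's normalization attains it, and the memory can be learned from the data. The exact value for drift fast enough to force a memory comparable to $N$ remains open. So do the treatment of an unknown mean and the necessity of the logarithmic factors in Assumption~\ref{as}.

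\appendices
\section{Preliminary results}\label{ap:pre}
An event is \emph{typical} if its probability is $1-O(N^{-5})$. Since $\cL\le1$ and $r^2\gg1/N$, changing a model outside a typical event changes $E\cL$ by $o(r^2)$.

\subsection{Localization}
Consider a stretch of $H=O(Nr^{-2}\sqrt{\log(1/r)})$ days that starts on day $t_0$. Multiply the returns and the budget vector $\one$ by $\bC_{t_0}^{-1/2}$. This rotates $\by_t$, and conjugates $\bD_t$ and $\bZ_t$, by an orthogonal matrix that is a function of $\bC_{t_0}$ and $\bC_t$. It therefore preserves (\ref{model}), (\ref{class}), and independence between the path and $(\by_t)$ when that holds. Our estimators are equivariant, so their losses are unchanged. We may thus assume that $\bC_{t_0}=\bI$ and, after rescaling portfolios, that the budget vector is an $\cF_{t_0}$-measurable unit vector $\be$. Put $\bPi=\bI-\be\be^\top$ and
\[
\delta=r\log(1/r)+20\sqrt s\log N .
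\]
Since $\sqrt s\le r$, Assumption~\ref{as} gives
\begin{equation}\label{delta}
\delta^2=o(r).
\end{equation}

Freeze $\bC_t$ on the first day that $\|\bC_t-\bI\|>\delta$. Up to that day, the accumulated trend has norm at most $2vH/N=o(\delta)$. The accumulated shocks form a symmetric matrix martingale. Its increments have norm at most $B=2\sqrt s$. Its predictable quadratic variation has norm at most $4s^2H/N$, which is below $V=s\log N$ for large $N$. By the matrix Freedman inequality \cite{tropp}, such a martingale reaches norm $x$ with probability at most $2N\exp(-x^2/(2V+2Bx/3))$. For $s>0$ and $x=10\sqrt s\log N$, this is $O(N^{-5})$. For $s=0$ there are no shocks.

Hence freezing typically does not occur. When analyzing an estimator we work with the frozen process. It satisfies (\ref{class}), and $\|\bC_t-\bI\|\le2\delta$ holds surely.

\begin{lemma}\label{lem:conc}
Let $\omega_t$ be $\cF_t$-measurable scalars with $|\omega_t|\le\bar\omega_t$, where $\bar\omega_t$ is deterministic. Then, typically,
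\[
\Big\|\sum_t\omega_t(\bz_t\bz_t^\top-\bC_t)\Big\|\le K\Big(N\sum_t\bar\omega_t^2\Big)^{1/2}+KN\max_t\bar\omega_t .
\]
\end{lemma}
\emph{Proof:} For a fixed unit vector $\bu$, the variable $(\bu^\top\bz_t)^2-\bu^\top\bC_t\bu$ is conditionally centered and sub-exponential, with an absolute constant. Multiplying conditional moment generating functions gives Bernstein's inequality. Thus the quadratic form at $\bu$ obeys the stated bound with probability at least $1-2e^{-4N}$. A union bound over a $1/4$-net of at most $9^N$ points finishes the proof \cite[Ch.~4]{vershynin}. \hfill$\blacksquare$

\subsection{Linearization of the estimator}
Localize at the first day of the pilot block. Let $\bP=\hat\bV^{-1}$, scaled so that $\tr\bP=N$, and set
\[
d_t=\bz_t^\top\bP\bz_t/N,\qquad \bar d_t=\tr(\bP\bC_t)/N .
\]
Then $|\bar d_t-1|\le2\delta$, and $\bar d_t$ is $\cF_t$-measurable for $t\ge1$.

\begin{lemma}\label{lem:pilot}
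Typically, $\|\bP\|\le K\log N$ and $\max_{t\ge1}|d_t/\bar d_t-1|\le K\log N/\sqrt N=o(r)$.
\end{lemma}
\emph{Proof:} In this paragraph, indices run over the pilot block. Let $\bS=m^{-1}\sum_t\bz_t\bz_t^\top$. By Lemma~\ref{lem:conc} and the choice of $K_0$, typically $\|\bS-\bI\|\le1/10$. Conditioning on the earlier of two days shows that typically $(\bz_t^\top\bz_j)^2\le KN\log N$ for all $t\ne j$. Also $\|\bz_t\|^2\le2N$. Let $j$ maximize $d_j$. Equation (\ref{pilot}) reads $\bP^{-1}=m^{-1}\sum_t\bz_t\bz_t^\top/d_t\succeq\bS/d_j$, so $\|\bP\|\le10d_j/9$. The matrix
\[
\frac1m\sum_t\begin{pmatrix}1/d_t&1\\1&d_t\end{pmatrix}\otimes\bz_t\bz_t^\top
\]
is positive semidefinite, and its Schur complement gives $\bS\bP\bS\preceq m^{-1}\sum_td_t\bz_t\bz_t^\top$. Writing $\bz_j=\bS\bz_j+(\bI-\bS)\bz_j$, we get
\[
Nd_j\le\frac2m\sum_td_t(\bz_t^\top\bz_j)^2+\frac{4N}{100}\|\bP\|
\le\Big(\frac{8N}m+\frac1{20}\Big)Nd_j+KN\log N\cdot\frac1m\sum_td_t .
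\]
Here $8N/m\le1/2$ and $m^{-1}\sum_td_t=\tr(\bP\bS)/N\le2$. Hence $d_j\le K\log N$, which proves the first claim.

For $t\ge1$, condition on $\cF_t$ and write $\by_t=\sqrt N\bg/\|\bg\|$ with $\bg$ standard Gaussian. For ${\bf B}\succeq{\bf 0}$, the deviation $|\bg^\top{\bf B}\bg-\tr{\bf B}|$ exceeds $2\|{\bf B}\|_F\sqrt x+2\|{\bf B}\|x$ with probability at most $2e^{-x}$ \cite{lm}. Apply this with $x=8\log N$ to $\bI$ and to ${\bf B}=\bC_t^{1/2}\bP\bC_t^{1/2}$, for which $\|{\bf B}\|_F^2\le\|{\bf B}\|\tr{\bf B}\le KN\log N$. A union bound over at most $N^3$ days gives the second claim. \hfill$\blacksquare$

\begin{lemma}\label{lem:lin}
For admissible weights, define from the frozen process
\[
\bxi_t=\bPi\sum_{j=1}^t\big[w_j(\bz_j\bz_j^\top-\bC_j)-W_{j-1}(\bC_{j+1}-\bC_j)\big]\be .
\]
Then $\sqrt{E\cL(\hat\bh_w)}=\|\bxi_n\|_{L^2}+o(r)$.
\end{lemma}
\emph{Proof:} Write $\bC=\bC_{n+1}$ and
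\[
\bR=\sum_tw_t(\bz_t\bz_t^\top-\bC_t)+\sum_tw_t(\bC_t-\bC).
\]
The following estimates hold in spectral norm on a typical event. Lemma~\ref{lem:conc} gives $\|\bR\|=O(\delta)$. By Lemma~\ref{lem:pilot},
\[
\hat\bC_w=\sum_t\frac{w_t}{\bar d_t}\bz_t\bz_t^\top+o(r)
=\bar w\,\bC+\sum_t\frac{w_t}{\bar d_t}(\bz_t\bz_t^\top-\bC_t)+\sum_t\frac{w_t}{\bar d_t}(\bC_t-\bC)+o(r),
\]
where $\bar w=\sum_tw_t/\bar d_t=1+O(\delta)$. Replace $\bar d_t$ by $1$ in the last two sums. The first changes by $O(\delta r)$, by Lemma~\ref{lem:conc} with $\omega_t=w_t(1/\bar d_t-1)$. The second changes by $O(\delta^2)$. By (\ref{delta}),
\[
\bC^{-1/2}\hat\bC_w\bC^{-1/2}=\bar w\,(\bI+\bR+o(r)).
\]
Let $\be'=\bC^{-1/2}\be/\|\bC^{-1/2}\be\|=\be+O(\delta)$. Then $\bC^{1/2}\hat\bh_w$ is proportional to $\be'-\bR\be+o(r)$. The sine of its angle with $\be'$ is
\[
\sqrt{\cL(\hat\bh_w)}=\|\bPi\bR\be\|+o(r).
\]
Since $\|\bR\|\le KN$ surely, this equality also holds in $L^2$. Summation by parts gives $\bPi\bR\be=\bxi_n-\bPi\sum_tw_t(\bC_{t+1}-\bC_t)\be$. The last term has $L^2$ norm at most $2v/N+2s/\sqrt N=o(r)$. \hfill$\blacksquare$

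\subsection{Models for the lower bounds}
Choose fixed coordinates in which the budget vector is $\be=(1,0,\dots,0)^\top$, and let $p=N-1$. Let $(\zeta_t,\bg_t)\in\mathbb R\times\mathbb R^p$ be i.i.d.\ standard Gaussian, and set
\[
\bx_t=\begin{pmatrix}\bbeta_t^\top\bg_t+\sigma_t\zeta_t\\ \bg_t\end{pmatrix},\qquad
\bC_t={\bf A}_t{\bf A}_t^\top,\qquad {\bf A}_t=\begin{pmatrix}\sigma_t&\bbeta_t^\top\\{\bf 0}&\bI_p\end{pmatrix}.
\]
This has the form (\ref{model}) with $\tau_t=(\zeta_t^2+\|\bg_t\|^2)/N$. The portfolio $(1,-\bb^\top)^\top$ has loss $x/(1+x)$, where $x=\|\bb-\bbeta_{T+1}\|^2/\sigma_{T+1}^2$.

Fix $\theta\in(0,1)$ and $0\le s'\le\theta s$. Start with $\sigma_1=1$. From some fixed day on, let
\begin{equation}\label{dyn}
\bbeta_{t+1}=\bbeta_t+\sigma_t(\bar\bu_t+\tilde\bu_t),\qquad\sigma_{t+1}^2=(1-\gamma)\sigma_t^2 .
\end{equation}
Here $\cF_t$ is generated by the initial randomness and the variables of earlier days, and $\bar\bu_t$ is $\cF_t$-measurable. The vector $\tilde\bu_t$ is either $-s'\zeta_t\bg_t/N$, or $s'\bg_t'/N$ for an independent copy $\bg_t'$ of $\bg_t$. The constant $\gamma$ is
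\[
\gamma=E\big[\|\tilde\bu_t\|^2;\ \|\tilde\bu_t\|\le sN^{-1/4}\big]\le\theta^2s^2/N .
\]
The \emph{truncated} model replaces $\bar\bu_t$ by zero when $\|\bar\bu_t\|>\theta v/N$, and $\tilde\bu_t$ by zero when $\|\tilde\bu_t\|>sN^{-1/4}$.

\begin{lemma}\label{lem:mem}
For large $N$, the truncated model belongs to $\cM(v,s)$. If $P(\max_{t\le T}\|\bar\bu_t\|>\theta v/N)\to0$ in the untruncated model, then the two models coincide with probability tending to one.
\end{lemma}
\emph{Proof:} Let $\bu=\bar\bu_t+\tilde\bu_t$, after truncation. Up to conjugation by an $\cF_t$-measurable orthogonal matrix, $\bD_t+\bZ_t$ equals
\[
{\bf A}_t^{-1}\bC_{t+1}{\bf A}_t^{-\top}-\bI=\begin{pmatrix}\|\bu\|^2-\gamma&\bu^\top\\\bu&{\bf 0}\end{pmatrix}.
\]
The truncated $\tilde\bu_t$ is symmetric, with second moment $\gamma$. Hence $\|\bD_t\|\le\|\bar\bu_t\|+\|\bar\bu_t\|^2$ and $\|\bZ_t\|\le(1+o(1))\|\tilde\bu_t\|+\gamma$. These bounds imply (\ref{class}). Each $\tilde\bu_t$ is truncated with probability at most $Ke^{-\sqrt N/K}$, and $T$ is polynomial in $N$. \hfill$\blacksquare$

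\begin{lemma}\label{lem:bayes}
Suppose that the two models coincide with probability tending to one. Suppose also that, in the untruncated model, the law of $\bbeta_{T+1}/\sigma_{T+1}$ given the data is Gaussian with precision matrix $\bJ$, where $E\tr\bJ/p\le(1+o(1))N/\ell$ and $\ell\to0$. Then every rule has $E\cL\ge(1-o(1))\ell$ in the truncated model.
\end{lemma}
\emph{Proof:} Fix $M>0$ and put $f(x)=x/(1+x/(M\ell))$. For large $N$, we have $x/(1+x)\ge f(x)$. Since $f\le M\ell$, passing to the untruncated model changes $Ef$ by $o(\ell)$. By Anderson's lemma \cite{anderson}, the posterior mean minimizes the posterior expectation of $f$. Let $\bg\in\mathbb R^p$ be an independent standard Gaussian vector. Using $\bg^\top\bJ^{-1}\bg\ge\|\bg\|^4/\bg^\top\bJ\bg$ and then the Cauchy--Schwarz inequality,
\[
Ef\ge Ef(\bg^\top\bJ^{-1}\bg)\ge E\frac{\|\bg\|^4}{\bg^\top\bJ\bg+\|\bg\|^4/(M\ell)}
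\ge\frac{p^2}{E\tr\bJ+p(p+2)/(M\ell)}\ge\frac{(1-o(1))\ell}{1+1/M}.
\]
Let $M\to\infty$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:rec}}\label{ap:rec}
Let $G_t=\rho_t^2-r^2W_t^2$. Expanding (\ref{rec}) and using $\eta+s=r^2$ and $\eta^2-s^2=2vr$ gives
\[
G_t\ge G_{t-1}+\frac{2v}NW_{t-1}(\rho_{t-1}-rW_{t-1})+\frac1N(Nw_t-\eta W_{t-1})^2-r^2w_t^2 .
\]
The second term equals $\pi_tG_{t-1}$ for some $0\le\pi_t\le2v/(Nr)\le r^2/N$. Iterating,
\[
G_n\ge\frac1N\sum_t(Nw_t-\eta W_{t-1})^2-e^{r^2n/N}r^2\max_tw_t .
\]
For admissible weights $e^{r^2n/N}=N^{o(1)}$, so the last term is $o(r^2)$. This proves (\ref{gap}).

Exponential weights of rate $\eta$ are admissible by (\ref{ident}). Put $U_t=(1+\eta/N)^t/((1+\eta/N)^n-1)$. Then $Nw_t=\eta U_{t-1}$, $W_t\le U_t$ and $U_n\to1$. If $\rho_{t-1}\le rU_{t-1}$, then
\[
\frac{\rho_t^2}{U_{t-1}^2}\le r^2+\frac{2vr+r^4}N+\frac{v^2}{N^2}\le r^2\Big(1+\frac\eta N\Big)^2,
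\]
because $2vr+r^4=2\eta r^2$ and $v\le\eta r$. By induction, $\rho_n\le rU_n$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th1}}\label{ap:th1}
Write $\lambda_t=vW_{t-1}/N$ and $\nu_t=(Nw_t+sW_{t-1})/\sqrt N$, so that $\rho_t^2=(\rho_{t-1}+\lambda_t)^2+\nu_t^2$. By Lemma~\ref{lem:rec}, $r=O(\rho_n)$. By Lemma~\ref{lem:lin}, it suffices to show that $\sup\|\bxi_n\|_{L^2}=(1+o(1))\rho_n$.

\subsection{Upper bound}
The predictable part of $\bxi_t-\bxi_{t-1}$ has norm at most $(1+2\delta)\lambda_t$. Its martingale part is
\[
\bPi\bC_t^{1/2}\big[w_t(\by_t\by_t^\top-\bI)-W_{t-1}\bZ_t\big]\bC_t^{1/2}\be .
\]
Since $E(\by_t\by_t^\top-\bI)^2=(N-1)\bI$, Minkowski's inequality bounds its $L^2$ norm by $(1+2\delta)\nu_t$. It is orthogonal to all $\cF_t$-measurable vectors. Hence $\|\bxi_t\|_{L^2}\le(1+2\delta)\rho_t$ by induction.

\subsection{Lower bound}
Define $k_n=1/\rho_n$ and $k_{t-1}=k_t(1+\lambda_t/\rho_{t-1})$, with $0/0=0$. Note that $\rho_{t-1}=0$ forces $\lambda_t=0$. Let $c_t=k_t\nu_t$ and $\Gamma_t=k_t\rho_t$. The recursion gives
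\[
\Gamma_t^2=\Gamma_{t-1}^2+c_t^2,\qquad \Gamma_t\rho_t-\Gamma_{t-1}\rho_{t-1}=c_t\nu_t+\lambda_t\Gamma_{t-1}.
\]
Therefore
\begin{equation}\label{dual}
\sum_tc_t^2=1,\qquad\sum_t(c_t\nu_t+\lambda_t\Gamma_{t-1})=\rho_n .
\end{equation}
Moreover, $\rho_t^2\ge N\sum_{j\le t}w_j^2\ge NW_t^2/n$. It follows that $k_t\le\rho_n^{-1}\exp(v(n/N)^{3/2})\le N^{o(1)}/r$. Since $\nu_t=O(r^2/\sqrt N)$, we have $\max_tc_t\to0$.

Consider the martingale $\bphi_t=N^{-1/2}\sum_{j=1}^tc_j\zeta_j\bg_j$, which has $\|\bphi_n\|_{L^2}\le1$. The variable $\|\bphi_t\|^2$ is distributed as $\sum_{j\le t}c_j^2\zeta_j^2$ times an independent $\chi^2_p/N$. Hence $\|\bphi_t\|-\Gamma_t\to0$ in $L^2$, uniformly in $t$.

Keep $\bC_t=\bI$ until the window starts. Then run the truncated model (\ref{dyn}) with
\[
\bar\bu_t=-\frac{\theta v}N\frac{\bphi_{t-1}}{\|\bphi_{t-1}\|},\qquad\tilde\bu_t=-\frac{\theta s}N\zeta_t\bg_t,
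\]
where $\bar\bu_t={\bf 0}$ if $\bphi_{t-1}={\bf 0}$. This model lies in $\cM(v,s)$ by Lemma~\ref{lem:mem}. Its frozen version is obtained by stopping $(\bbeta_t,\sigma_t)$, and it has $\sigma_t=1+O(\delta)$. Identifying $\be^\perp$ with $\mathbb R^p$,
\[
\bxi_t-\bxi_{t-1}=w_t\Big[\frac{(\bbeta_t^\top\bg_t+\sigma_t\zeta_t)\bg_t}{\tau_t}-\bbeta_t\Big]-W_{t-1}(\bbeta_{t+1}-\bbeta_t).
\]
To compute $E[\bxi_n^\top\bphi_n]$, pair the martingale part of this increment with $\bphi_t-\bphi_{t-1}$ and its predictable part with $\bphi_{t-1}$. The terms containing $\bbeta_t$ inside the bracket drop out, by symmetry in $\zeta_t$. Also $E[\zeta_t^2\|\bg_t\|^2/\tau_t]=Np/(N+2)$. Truncation and freezing have vanishing probability. Thus, uniformly in $t$, the two pairings contribute at least $(\theta-o(1))c_t\nu_t$ and $\theta\lambda_t(\Gamma_{t-1}-o(1))$. By (\ref{dual}) and $\sum_t\lambda_t\le\rho_n$,
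\[
\|\bxi_n\|_{L^2}\ge E[\bxi_n^\top\bphi_n]\ge(\theta-o(1))\rho_n .
\]
Let $\theta\to1$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th2}}\label{ap:th2}
The upper bound follows from Theorem~\ref{th1} and Lemma~\ref{lem:rec}. For the lower bound, fix $\theta\in(0,1)$ and put
\[
v'=\theta^3v,\qquad s'=\theta^2s,\qquad\ell=\theta^2r^2,\qquad\eta'=\ell-s',\qquad\alpha=v'/\sqrt\ell .
\]
By (\ref{cubic}), $2(\alpha+s')=\ell=2(\eta'-\alpha)$.

\subsection{The least favorable market}
Let $\bbeta_1\sim\mathcal N({\bf 0},\ell\,\bI_p/N)$. Define a filter of the data by $\bb_1={\bf 0}$ and
\[
\bb_{t+1}=\bb_t+\frac{\eta'}N\sigma_to_t\bg_t,\qquad o_t=\frac{\be^\top\bx_t-\bb_t^\top\bg_t}{\sigma_t}.
\]
As $\sigma_t$ is deterministic, $o_t$ and $\bb_t$ are observable. Let $\bq_t=(\bbeta_t-\bb_t)/\sigma_t$, so that $o_t=\bg_t^\top\bq_t+\zeta_t$. From day $1$ on, run (\ref{dyn}) with
\[
\bar\bu_t=\frac\alpha N\bq_t,\qquad\tilde\bu_t=-\frac{s'}N\zeta_t\bg_t .
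\]
The trend moves away from the filter, and the shock opposes the day's sampling noise. With $\bF_t=(1+\alpha/N)\bI_p+(s'/N)\bg_t\bg_t^\top$, we obtain
\begin{align}
\sqrt{1-\gamma}\,\bq_{t+1}&=\Big(1+\frac\alpha N\Big)\bq_t-\frac1N(\eta'\bg_t^\top\bq_t+\ell\zeta_t)\bg_t\label{q1}\\
&=\bF_t\bq_t-\frac\ell No_t\bg_t .\label{q2}
\end{align}

\subsection{The trend respects its bound}
Squaring (\ref{q1}) and using $\gamma=O(\ell^2/N)$ gives
\[
\|\bq_{t+1}\|^2=(1-\kappa)\|\bq_t\|^2+\kappa'+M_t,\qquad
\kappa=(1+o(1))\frac\ell N,\qquad\kappa'=(1+o(1))\frac{\ell^2}N,
\]
where $\kappa,\kappa'$ are constants and $E_tM_t=0$. Fix $k\ge2$. Conditionally on $\cF_t$, the $L^k$ norm of $M_t$ is at most
\[
K_k\frac\ell N\big(\|\bq_t\|^2+\|\bq_t\|+\ell\big)\le K_k\frac{\sqrt\ell}N\big(\ell+\|\bq_t\|^2\big).
\]
Solving the recursion,
\[
\|\bq_t\|^2\le\max\{\|\bq_1\|^2,\kappa'/\kappa\}+|Y_t|,\qquad Y_t=\sum_{j<t}(1-\kappa)^{t-1-j}M_j .
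\]
Let $Q$ be the maximum over $t\le T$ of the $L^k$ norm of $\|\bq_t\|^2$, which is finite. Burkholder's and Minkowski's inequalities give
\[
\|Y_t\|_{L^k}\le K_k\kappa^{-1/2}\max_j\|M_j\|_{L^k}\le K_kN^{-1/2}(\ell+Q).
\]
Consequently $Q=O(\ell)$, and $P(|Y_t|>\ell N^{-1/4})=O(N^{-k/4})$. Choose $k$ large enough for a union bound over $t\le T$. Since $\|\bq_1\|^2/\ell\to1$ in probability, we get $\max_t\|\bq_t\|^2\le(1+o(1))\ell$ with probability tending to one. On that event, $\|\bar\bu_t\|\le(1+o(1))v'/N\le\theta v/N$. Both conclusions of Lemma~\ref{lem:mem} therefore hold.

\subsection{The posterior stays wide}
Given $\bx_1,\dots,\bx_{t-1}$, the vector $\bq_t$ is Gaussian. This follows by induction. Observing $\bx_t$ amounts to observing $\bg_t$ and $o_t=\bg_t^\top\bq_t+\zeta_t$. By (\ref{q2}), $\bq_{t+1}$ is then an affine function of $\bq_t$ with observed coefficients. The precision matrices satisfy
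\[
\bJ_1=\frac N\ell\bI_p,\qquad\bJ_{t+1}=(1-\gamma)\bF_t^{-1}(\bJ_t+\bg_t\bg_t^\top)\bF_t^{-1}.
\]
By rotation invariance, $E\bF_t^{-2}=\varphi\bI_p$ for a scalar $\varphi$. Apply $(1+x)^{-2}\le1-2x+3x^2$ to the eigenvalues of $\bF_t-\bI_p$ to get
\[
\varphi\le1-\frac{2(\alpha+s')}N+O\Big(\frac{\ell^2}N\Big)=1-(1-o(1))\frac\ell N .
\]
The matrix $\bJ_t$ is independent of $\bg_t$, and $\bF_t\succeq\bI_p$. So $j_t=E\tr\bJ_t/p$ satisfies $j_{t+1}\le\varphi j_t+1$. Hence $j_t\le(1+o(1))N/\ell$ for all $t$.

By Lemma~\ref{lem:bayes}, every rule has $E\cL\ge(1-o(1))\theta^2r^2$ in the truncated model, which belongs to $\cM(v,s)$. Let $\theta\to1$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th3}}\label{ap:th3}
Let $t_1=T-N+1$, and let $\cL'$ be the loss (\ref{loss}) with $\bC_{t_1}$ in place of $\bC_{T+1}$. The candidates $\bh_i$ are $\cF_{t_1}$-measurable, and there are $O(\log^{3/2}N)$ of them. We claim that, uniformly over $\cM(v,s)$,
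\begin{equation}\label{oracle}
\sqrt{E\cL(\hat\bh^o)}\le(1+o(1))\min_i\sqrt{E\cL'(\bh_i)}+o(r).
\end{equation}

Localize at day $t_1-m$. By Lemmas~\ref{lem:conc} and \ref{lem:pilot}, $\hat\sigma^2(\bh)=\bh^\top\bS\bh$, where typically
\[
\|\bS-\bS_0\|=o(r),\qquad\bS_0=\frac1N\sum_{t=t_1}^T\frac{\bz_t\bz_t^\top}{\bar d_t}.
\]
Change coordinates once more, so that $\bC_{t_1}=\bI$ and the budget vector is again a unit vector $\be$. The last estimate persists, and $\|\bC_t-\bI\|=O(\delta)$. By (\ref{class}),
\begin{equation}\label{short}
\max_{t_1\le t\le T+1}\|(\bC_t-\bI)\be\|_{L^2}\le K(v+s)=o(r).
\end{equation}
Write $\bh_i=\be+b_i\bu_i$, where $b_i\ge0$ and $\bu_i\perp\be$ is a unit vector. Then
\[
\hat\sigma^2(\bh_i)=\be^\top\bS\be+2b_i\bu_i^\top\bS\be+b_i^2\bu_i^\top\bS\bu_i .
\]
By the scalar Bernstein inequality, typically $\bu_i^\top\bS\bu_i=1+o(1)$ for all $i$. Let $X=\max_i|\bu_i^\top\bS_0\be|$. Split $\bz_t\bz_t^\top$ as $(\bz_t\bz_t^\top-\bC_t)+(\bC_t-\bI)+\bI$. For each $i$, the first part contributes a martingale with variance $O(1/N)$. The second part is controlled by (\ref{short}), and the third contributes nothing. Hence
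\[
EX^2\le K\frac{\log^{3/2}N}N+o(r^2)=o(r^2).
\]
Let $b^o$ be the value of $b_i$ for the selected candidate. On the typical event, with $X'=X+o(r)$ and for every $i$,
\[
(1-o(1))(b^o)^2-(1+o(1))b_i^2\le2X'(b^o+b_i).
\]
So $b^o\le(1+o(1))b_i+3X'$. Now $\sqrt{\cL'(\bh_i)}=b_i/\sqrt{1+b_i^2}$ is an increasing, concave, $1$-Lipschitz function of $b_i$ that vanishes at zero. The same inequality therefore holds for $\sqrt{\cL'}$. Finally, the triangle inequality for sines of angles gives, for every $\bh$,
\[
\sqrt{\cL(\bh)}\le(1+O(\delta))\sin\angle(\bh,\bC_{T+1}^{-1}\be)\le(1+O(\delta))\sqrt{\cL'(\bh)}+K\|(\bC_{T+1}-\bI)\be\| .
\]
Taking $L^2$ norms and using (\ref{short}) proves (\ref{oracle}).

The grid contains a rate $a_k=\theta_N^2\eta$ with $1\le\theta_N\to1$. The corresponding candidate fits in the history by Assumption~\ref{as}-c. This is the optimal rate for the larger class $\cM(\theta_N^3v,\theta_N^2s)$. By Theorem~\ref{th1} and Lemma~\ref{lem:rec}, the candidate has $E\cL'\le(1+o(1))r^2$. Combine this with (\ref{oracle}) and the lower bound of Theorem~\ref{th2}. \hfill$\blacksquare$

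\section{Proof of Proposition~\ref{prop}}\label{ap:prop}
In both classes, the sampling terms of $\bxi_n$ have mean zero given the path. They are therefore orthogonal to the drift terms, and Lemma~\ref{lem:lin} gives
\[
E\cL(\hat\bh_w)\le(1+o(1))\Big[N\sum_tw_t^2+\Big(\frac vN\sum_tW_{t-1}\Big)^2+\frac{s^2}N\sum_tW_{t-1}^2\Big]+o(r^2).
\]
For $s=0$ and triangular weights of length $(1+o(1))LN$, the bracket is asymptotic to $4/(3L)+v^2L^2/9$. At $L=(6/v^2)^{1/3}$, this equals $2/L=(4v^2/3)^{1/3}$. For $v=0$ and exponential weights of rate $a=(1+o(1))s$, the bracket is at most $(1+o(1))(a^2+s^2)/(2a)=(1+o(1))s$. Algorithm~\ref{alg} includes candidates of both kinds, so it attains the same values by (\ref{oracle}).

For the first lower bound, put $v'=\theta^3v$, $L=(6/v'^2)^{1/3}$ and $n=\lceil LN\rceil$. Draw $\bbeta\sim\mathcal N({\bf 0},v'^2L^2\bI_p/N)$. Start from $\bbeta_1={\bf 0}$ and run (\ref{dyn}) on the last $n$ days, with $s'=0$ and $\bar\bu_t=\bbeta/n$. Lemma~\ref{lem:mem} applies, and the truncated model is a mixture of members of $\cM_{\rm det}(v)$. The posterior of $\bbeta_{T+1}=\bbeta$ is Gaussian, with
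\[
\frac{E\tr\bJ}p=\frac N{v'^2L^2}+\sum_{j=0}^{n-1}\frac{j^2}{n^2}=(1+o(1))\frac{NL}2 .
\]
Lemma~\ref{lem:bayes} gives the lower bound $(1-o(1))2/L$.

For the second, put $s'=\theta s$ and $\bbeta_1\sim\mathcal N({\bf 0},s'\bI_p/N)$. Run (\ref{dyn}) from day $1$ with $\bar\bu_t={\bf 0}$ and $\tilde\bu_t=s'\bg_t'/N$. The truncated model belongs to $\cM_{\rm ind}(s)$. The posterior precision of $\bbeta_t/\sigma_t$ satisfies
\[
\bJ_{t+1}=(1-\gamma)\,\psi(\bJ_t+\bg_t\bg_t^\top),\qquad\psi(x)=\frac x{1+s'^2x/N^2}.
\]
The function $\psi$ is increasing and concave, so $j_t=E\tr\bJ_t/p$ satisfies $j_{t+1}\le\psi(j_t+1)$. Since $j_1=N/s'$ and $\psi(N/s'+1)\le N/s'$, we have $j_t\le N/s'$ for all $t$. Lemma~\ref{lem:bayes} gives the lower bound $(1-o(1))s'$. Letting $\theta\to1$ in both cases completes the proof. \hfill$\blacksquare$

\end{document}
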